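# Learning with Hierarchical Gaussian Kernels of Growing Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steinwart, Thomann and Schmid proved that SVMs with a fixed hierarchical Gaussian kernel are universally consistent if the regularization decays slowly enough. We determine how fast the depth may grow with the sample size $n$, and we show that depth can replace regularization. We work on $[0,1]^d$ with $d$ fixed. The first-layer kernels use all coordinates, with weights in a fixed compact subset of $(0,\infty)$, and all higher nodes have the same total weight $c$. For the hinge, pinball and least squares losses, the admissible depth is unlimited for $c<1$, polynomial for $c=1$ and logarithmic for $c>1$. Beyond the exact limit no regularization parameter gives universal consistency. For $c\ge1$ we find, up to boundary cases, the depths at which clipped minimum norm interpolation of noisy data is consistent for input densities bounded above and below. They are governed by an explicit exponent $a=a(c)\ge 1$. If $d\ge4a$, interpolation at a suitable depth attains the minimax rate for Sobolev smoothness $s\le d/2-a$, up to a logarithmic factor.

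## 1 Introduction

Gaussian kernels have a well developed statistical theory, but they lack the layered structure to which the success of neural networks is often attributed. Steinwart, Thomann and Schmid [1] supplied such a structure by repeatedly composing weighted sums of Gaussian kernels. They showed that the resulting kernels are universal, and that the clipped SVM is universally consistent if $\lambda_n\to0$ and $\ln n/(\lambda_nn)\to0$. Their theorem concerns one fixed kernel, so the depth plays no role in it. This leaves two questions. How many layers can $n$ samples support? And does a deep kernel still need to be regularized?

Later work on these kernels established stability with respect to the weights [4], learning rates at depth one [3], and inclusions between the spaces of successive depths [5]. It has long been known that iterated kernels degenerate as the depth tends to infinity [6, 7]; see [9] for a recent threshold result on compositions of Gaussian processes. Liang and Tran-Bach [8] described compositional kernels by Galton–Watson processes, an idea that we use too, and bounded the depth needed for memorization. Radhakrishnan, Belkin and Uhler [10] first send the depth of a neural tangent kernel to infinity. They obtain singular kernel classifiers, which are consistent for specially chosen activations. None of these papers determines the joint growth of depth and sample size under which an SVM is consistent.

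For the second question, the standard kernels give negative answers. In fixed dimension, minimum norm interpolation is inconsistent for the Laplace kernel with any bandwidth [11] and, on grids, for many translation invariant kernels including the Gaussian [12]. Positive results are known for local averaging with singular weights [14]. Closest to ours is the work of Haas, Holzmüller, von Luxburg and Steinwart [13]. They add to a smooth kernel a very narrow spike that acts as a ridge, and obtain consistency and optimal rates by tuning its height and width.

Here we answer both questions for kernels with a fully connected first layer. A single number $V(k)$ decides the first: some regularization sequence gives universal consistency if and only if $nV(k_n)\to\infty$. For the second, we show that kernels with the same total weight at every node develop a spike by themselves as the depth grows. The reading of a spike as a ridge is taken from [13] and its predecessors. Our kernels, however, are analytic, they contain all scales between the spike and the smooth part, and the spikes of different samples may overlap. We prove an oracle inequality for $\lambda=0$, together with lower bounds showing that its range of depths and its best learning exponent are sharp.

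Section 2 describes the kernels. Section 3 states the depth limit and the results on interpolation, and Section 4 treats the choice of the depth. The longer proofs are collected in the appendix.

## 2 Hierarchical Gaussian Kernels

Let $X=[0,1]^d$. All our kernels are translation invariant on $\mathbb R^d$, and we write them as functions of $t=x-x'$. Following [1], a hierarchical Gaussian kernel of depth 1 has the form $\exp(-\sum_jv_j^2t_j^2)$. One of depth $m>1$ has the form
$$k=\exp\Big(-2\gamma^{-2}\sum_{i=1}^lw_i^2(1-k_i)\Big),\tag{1}$$
where $k_1,\dots,k_l$ have depth $m-1$. We call $2\gamma^{-2}\sum_iw_i^2$ the *gain* of this node. Fix $0<v_-\le v_+<\infty$.

**Definition 2.1.** A hierarchical Gaussian kernel is

1. *fully connected* if $v_j^2\ge v_-$ for all first-layer kernels and all $j=1,\dots,d$;
2. *of gain $c$* if, in addition, all $v_j^2\le v_+$ and all nodes above the first layer have gain $c$.

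The number of children of a node and the distribution of its gain among them are arbitrary.

The kernel (1) equals $\mathbb E\prod_ik_i^{N_i}$ for independent Poisson variables $N_i$ with means $2\gamma^{-2}w_i^2$. Iterating this identity gives
$$k(t)=\mathbb E\exp\Big(-\sum_jS_jt_j^2\Big),$$
where $S$ is the sum of the vectors $(v_j^2)_j$ over a random number $Z$ of copies of first-layer kernels. If $k$ has gain $c$, then $v_-Z\le S_j\le v_+Z$, and $Z$ is the size of generation $m-1$ of a Galton–Watson process with Poisson$(c)$ offspring.

Let $k$ be fully connected and put $p:=\mathbb P(Z>0)$. We write $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ for probability and expectation given $Z>0$. Then $k=1-p+p\kappa$, where
$$\kappa(t)=\tilde{\mathbb E}\,e^{-\sum_jS_jt_j^2},\qquad \hat\kappa(\zeta)=\tilde{\mathbb E}\prod_j\sqrt{\pi/S_j}\;e^{-\zeta_j^2/(4S_j)}.\tag{2}$$
The *volume* of $k$ is
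$$V(k):=\int_{\mathbb R^d}\kappa(t)\,dt=\int_{\mathbb R^d}\frac{k(t)-k(\infty)}{1-k(\infty)}\,dt .$$
By (2) we have
$$V(k)\,e^{-|\zeta|^2/(4v_-)}\le\hat\kappa(\zeta)\le V(k)\le(\pi/v_-)^{d/2}.\tag{3}$$

The reproducing kernel Hilbert space (RKHS) $H_\kappa$ of $\kappa$ has the norm $\|g\|_\kappa^2=(2\pi)^{-d}\int|\hat g|^2/\hat\kappa$. Let $H$ be the RKHS of $k$, and let $\|f\|_*^2:=p\|f\|_H^2$ be the norm belonging to $k/p$. The squared norm for a sum of kernels is the smallest sum of squared norms over all decompositions. Hence $\|g\|_*\le\|g\|_\kappa$ on $H_\kappa$, and every $f\in H$ can be written as
$$f=b+g,\qquad b\in\mathbb R,\quad\|g\|_\kappa\le\|f\|_*.\tag{4}$$

For a kernel of gain $c$ and depth $m$ we define
$$B:=1+c+\dots+c^{m-1},\qquad r:=B^{-1/2}.$$
For $c=1$ let $a:=1$. For $c>1$ let $q\in(0,1)$ solve $q=e^{-c(1-q)}$, and put
$$a:=\frac{\ln(1/(cq))}{\ln c}.$$
The logarithmic mean of $c$ and $cq$ equals 1 and exceeds their geometric mean. Thus $c^2q<1$, that is, $a>1$.

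By Lemma A.1, for $c\ge1$ the kernel $\kappa$ has a peak of width $r$ and then decays like $(r/|t|)^{2a}$ up to $|t|\approx1$. This determines the volume. In what follows, the constants in $\lesssim$ and $\asymp$ never depend on $n$, on the depth, or on the architecture.

**Lemma 2.2.** Let $k$ have gain $c$. If $c<1$, then $V(k)\asymp1$. If $c\ge1$, then
$$V(k)\asymp\begin{cases}r^{2a},&2a<d,\\ r^d\ln(1+B),&2a=d,\\ r^d,&2a>d.\end{cases}$$

This is a statement on harmonic moments of $Z$. Such estimates are classical, see [16] and, for the three supercritical regimes, [15]. We include a proof for completeness.

## 3 Mathematical Analysis

Let $L$ be the hinge loss with $Y=\{-1,1\}$, or a pinball loss or the least squares loss with $Y=[-1,1]$. We write $\mathcal R_P$, $\mathcal R_D$ and $\mathcal R_P^*$ for the risk, the empirical risk of a sample $D\sim P^n$, and the Bayes risk. The SVM is
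$$f_{D,\lambda}=\arg\min_{f\in H}\ \lambda\|f\|_H^2+\mathcal R_D(f),$$
and $\bar f$ denotes $f$ clipped to $[-1,1]$. Consistency means that $\mathcal R_P(\bar f_{D,\lambda_n})\to\mathcal R^*_P$ in probability. For the two regression losses, $f_{D,0}$ denotes the interpolant of smallest norm. It exists whenever equal inputs carry equal labels, and it is then the limit of $f_{D,\lambda}$ as $\lambda\to0$.

Our first result makes no assumption on the weights above the first layer.

**Theorem 3.1.**

1. Let $k_n$ be fully connected kernels with $nV(k_n)\to\infty$, and let $p_n=1-k_n(\infty)$. Then the SVM with $k_n$ and $\lambda_n=p_n\sqrt{V(k_n)/n}$ is consistent for every distribution on $X\times Y$.
2. For every $M>0$ there are $\varepsilon>0$ and a distribution $P$ with $\mathcal R_P^*=0$ such that, with probability tending to one,
$$\mathcal R_P(\bar f_{D,\lambda})\ge\varepsilon$$
holds simultaneously for all $\lambda>0$ and all fully connected kernels with $nV(k)\le M$. For the regression losses this includes $\lambda=0$, and for small enough $M$ the marginal $P_X$ can be taken uniform on $X$.

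Since part 2 holds simultaneously, it also covers architectures, weights and regularization parameters that are chosen from the data. Combining the theorem with Lemma 2.2 gives the exact depth limit.

**Corollary 3.2.** Let $k_n$ have gain $c$ and depth $m_n$. A regularization sequence that makes the SVM universally consistent exists if and only if the following condition holds.

| Gain | Dimension | Condition |
|---|---|---|
| $c<1$ | any | none |
| $c=1$ | $d=1$ | $m_n=o(n^2)$ |
| $c=1$ | $d=2$ | $m_n=o(n\ln n)$ |
| $c=1$ | $d\ge3$ | $m_n=o(n)$ |
| $c>1$ | $d\ne2a$ | $\ln n-\min\{a,d/2\}\,m_n\ln c\to\infty$ |
| $c>1$ | $d=2a$ | $\ln n+\ln\ln n-a\,m_n\ln c\to\infty$ |

We now remove the regularization. From here on $L$ is the least squares loss, $f^*$ is the regression function, and $\mathcal E(f):=\mathcal R_P(f)-\mathcal R_P^*$. We call $P$ *$K$-regular* if $P_X$ has a density on $X$ with values in $[1/K,K]$, and *regular* if this holds for some $K$. The conditional distribution of $y\in[-1,1]$ is arbitrary.

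**Theorem 3.3.** Let $k_n$ have gain $c\ge1$, with depths such that $r=n^{-\beta+o(1)}$, where $\beta>0$ and $\beta\notin\{1/d,\,1/(2a)\}$. Then $\bar f_{D,0}$ is consistent for all regular distributions if and only if
$$\frac1d<\beta<\frac1{2a}.$$

The assumption means $m_n=n^{2\beta+o(1)}$ for $c=1$ and $m_n\sim2\beta\ln n/\ln c$ for $c>1$. The positive half follows from an oracle inequality. As in [1], let $A(\lambda):=\inf_{f\in H}\lambda\|f\|_H^2+\mathcal E(f)$.

**Theorem 3.4.** Let $c\ge1$ with $2a<d$, and let $K\ge1$ and $\eta>0$. There is a constant $C$ such that the following holds for all large $n$. Let $P$ be $K$-regular and let $k$ be a kernel of gain $c$ whose depth satisfies
$$nr^d\le n^{-\eta},\qquad nr^{2a}\ge1.\tag{5}$$
Then, with $\ell:=(nr^{2a})^{-1/(d-2a)}$,
$$\mathbb E\,\mathcal E(\bar f_{D,0})\le C\,A(p/n)+C(\ln n)^d\Big(\frac1{n\ell^d}+nr^d\Big).\tag{6}$$
Moreover, every extension $F\in L_2(\mathbb R^d)$ of $f^*$ satisfies
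$$A(p/n)\le C\int|\hat F(\zeta)|^2\min\{1,\ell(1+|\zeta|)\}^{d-2a}\,d\zeta.\tag{7}$$

Thus the depth supplies an implicit regularization parameter $p/n$ and an implicit bandwidth $\ell$. The two variance terms in (6) are related by
$$nr^d=(n\ell^d)^{-(d-2a)/(2a)},\tag{8}$$
so both decay polynomially under (5).

**Proof of Theorem 3.3:** If $1/d<\beta<1/(2a)$, then (5) holds for some $\eta$ and all large $n$, and $\ell\to0$. Consistency follows from (6), (7), (8) and dominated convergence. If $\beta<1/d$, Lemma A.4 gives inconsistency. In the remaining case $\beta$ exceeds both $1/d$ and $1/(2a)$. Then $nV(k_n)\to0$ by Lemma 2.2, and part 2 of Theorem 3.1 applies with uniform $P_X$. ∎

## 4 Depth Optimization

Let $\mathcal P_s$ be the set of $K$-regular distributions whose regression function has an extension in the unit ball of the Sobolev space $H^s(\mathbb R^d)$. No learning method has a worst case expected excess risk on $\mathcal P_s$ of smaller order than $n^{-2s/(2s+d)}$. This is the classical minimax bound, cf. [19].

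**Theorem 4.1.** Let $c\ge1$, $2a<d$, $0<s\le d/2-a$ and $\eta>0$. For all large $n$ and all kernels of gain $c$ that satisfy (5),
$$\ell^{2s}+nr^d\ \lesssim\ \sup_{P\in\mathcal P_s}\mathbb E\,\mathcal E(\bar f_{D,0})\ \lesssim\ \ell^{2s}+(\ln n)^d\Big(\frac1{n\ell^d}+nr^d\Big).\tag{9}$$
Put $\nu:=\min\{1,(d-2a)/(2a)\}$. A suitable choice of the depth gives the rate
$$(\ln n)^d\,n^{-2s\nu/(2s+\nu d)}.$$
For $d\ge4a$ this is the minimax rate up to the logarithmic factor. For $2a<d<4a$ the exponent is smaller than the minimax exponent, and no depth satisfying (5) improves it.

For example, let $\gamma=1$ and $\sum_iw_i^2=1$ at every node. Then $c=2$ and $a\approx1.30$. For $d\ge3$ the depth limit is about $1.11\ln n$. Interpolation is consistent if $m_n/\ln n$ converges to a value strictly between $2/(d\ln 2)\approx2.89/d$ and $1/(a\ln2)\approx1.11$. Within this range it can reach the minimax exponent exactly when $d\ge6$.

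For $c=1$ the range of depths lies between $n^{2/d}$ and $n$. If $d\ge4$ and $s\le d/2-1$, the depth $m_n\asymp n^{(2s+2)/(2s+d)}$ gives the minimax exponent.

Some cases remain open. We do not treat first layers that use only some of the coordinates, or smoothness $s>d/2-a$. For interpolation we do not decide the case $c<1$, the case $\beta=0$, or the two boundary values of $\beta$.

## A Appendix

Constants may depend on $d$, $v_\pm$, $c$, $K$, $\eta$, $s$ and the loss. The letter $C$ denotes such a constant and may change from line to line.

**Lemma A.1.** For every gain $c$ we have $\tilde{\mathbb E}Z\le B$. For $c\ge1$ the following also hold.

1. $\tilde{\mathbb E}e^{-uZ}\asymp(1+Bu)^{-a}$ for $0\le u\le1$, and the upper bound holds for all $u\ge0$.
2. $\tilde{\mathbb P}(Z\le z)\lesssim(z/B)^a$ for $z>0$. For some constant $C_1$, we have $\tilde{\mathbb P}(z/C_1\le Z\le C_1z)\gtrsim(z/B)^a$ for $1\le z\le B$.
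3. $p\ge1/B$ and $\tilde{\mathbb P}(Z>z)\le2Be^{-z/(4cB)}$.

**Proof of Lemma A.1:** Let $F(t)=e^{-c(1-t)}$, let $F_i$ be its $i$-th iterate, and put $j=m-1$. Then
$$p=1-F_j(0),\qquad \tilde{\mathbb E}t^Z=\frac{F_j(t)-F_j(0)}p.$$
For $u_i=1-F_i(0)$, the inequality $1-e^{-x}\ge x/(1+x)$ gives $c^{i+1}/u_{i+1}\le c^i/u_i+c^{i+1}$. Hence $\tilde{\mathbb E}Z=c^j/p\le B$. For $c\ge1$ this also gives $p\ge1/B$.

*Part 1 for $c=1$.* Let $t=e^{-u}$ with $0<u\le1$. The substitution $z=1/(1-t)$ conjugates $F$ to $\phi(z)=1/(1-e^{-1/z})$. For $z\ge1$,
$$\tfrac12\le\phi(z)-z\le1,\qquad \phi'(z)=\Big(\frac{1/(2z)}{\sinh(1/(2z))}\Big)^2\in\big[e^{-1/(12z^2)},1\big].$$
So the iterates satisfy $\phi_j(z)\asymp z+j$ and $\phi_j'\asymp1$. Therefore
$$\tilde{\mathbb E}t^Z=\frac{\phi_j(z)-\phi_j(1)}{\phi_j(z)}\asymp\frac{z-1}{z+j}=\frac t{1+j(1-t)}\asymp\frac1{1+Bu}.$$

*Part 1 for $c>1$.* Here $p\ge1-q$ and $B\asymp c^j$. Let $t_0=(1+q)/2$. By convexity, $F_i\to q$ geometrically and uniformly on $[0,t_0]$. Since $\ln F'$ is Lipschitz and $F'(q)=cq=c^{-a}$, we get $F_i'\asymp c^{-ai}$ on this interval. Hence
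$$F_i(t)-F_i(0)\asymp t\,c^{-ai},\qquad0\le t\le t_0.\tag{10}$$
This settles the case $1/e\le t\le t_0$.

For $t_0<t<1$ put $u_i=1-F_i(t)$, and let $\tau$ be the first index with $F_\tau(t)\le t_0$. Up to time $\tau$ the $u_i$ grow at least by a fixed factor greater than 1, so $\sum_{i<\tau}u_i\lesssim1$. As $e^{-cu_i}\le u_{i+1}/(cu_i)\le1$, it follows that $c^\tau(1-t)\asymp u_\tau\asymp1$. If $\tau\le j$, we apply (10) at $F_\tau(t)\in[q,t_0]$ and obtain
$$F_j(t)-F_j(0)\le F_{j-\tau}(F_\tau(t))-F_{j-\tau}(0)\lesssim c^{-a(j-\tau)}.$$
Conversely, $F_\tau(t)-F_\tau(0)\ge F(t_0)-q>0$ and $F'_{j-\tau}\asymp c^{-a(j-\tau)}$ on $[0,t_0]$ give the matching lower bound. In this case $c^{j-\tau}\asymp1+Bu$. If $\tau>j$, then $Bu\lesssim1$ and $F_j(t)-F_j(0)\ge t_0-q$. In both cases the claim follows.

For $u>1$ and every $c\ge1$ we use $\tilde{\mathbb E}e^{-uZ}\le e^{1-u}\tilde{\mathbb E}e^{-Z}$.

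*Part 2.* The first bound follows from $\tilde{\mathbb P}(Z\le z)\le e\,\tilde{\mathbb E}e^{-Z/z}$. For $1\le z\le B$ we have $\tilde{\mathbb E}e^{-Z/z}\gtrsim(z/B)^a$. The event $Z<z/C_1$ contributes at most $CC_1^{-a}(z/B)^a$ to this expectation. The event $Z>C_1z$ contributes at most $e^{-C_1/2}\tilde{\mathbb E}e^{-Z/(2z)}\le Ce^{-C_1/2}(z/B)^a$. It remains to choose $C_1$ large.

*Part 3.* Let $u_0=1/(2cB)$ and $u_i=F_i(1+u_0)-1$. Using $e^x-1\le x/(1-x)$ for $0\le x<1$, induction gives
$$c^i/u_i\ge2cB-(c+\dots+c^i)\ge cB,\qquad i\le j.$$
Thus $\mathbb E(1+u_0)^Z=1+u_j\le2$. Markov's inequality and $p\ge1/B$ finish the proof. ∎

**Proof of Lemma 2.2:** By (2), $V(k)\asymp\tilde{\mathbb E}Z^{-d/2}$. For $c<1$ this lies between $B^{-d/2}\gtrsim1$ and 1, by Jensen's inequality. For $z\ge1$ we have $z^{-d/2}\asymp\int_0^1e^{-uz}u^{d/2-1}du$. For $c\ge1$ we therefore get $V(k)\asymp\int_0^1(1+Bu)^{-a}u^{d/2-1}du$, which has the stated order. ∎

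The next lemma shows that a wave can be interpolated cheaply at any set of points, however they cluster. The translation argument in its proof is due to Borwein and Erdélyi [17].

**Lemma A.2.** Let $\kappa'$ be a probability mixture of kernels $\exp(-\sum_js_jt_j^2)$. Let $\omega>0$, and assume that $\omega^2\le M_0s_1$ for all of these kernels. Then for any $N$ points $x_i\in\mathbb R^d$ there is a function $g$ that agrees with $x\mapsto\cos(\omega\langle x,e_1\rangle)$ at these points and satisfies $\|g\|_{\kappa'}^2\le C(d,M_0)N$.

**Proof of Lemma A.2:** The span of the functions $\zeta\mapsto e^{\mathrm i\langle\zeta,x_i\rangle}$ is translation invariant and has dimension at most $N$. Take an orthonormal basis $(h_l)$ of it in $L_2([0,1]^d)$. Some $\zeta_0\in[0,1]^d$ satisfies $\sum_l|h_l(\zeta_0)|^2\le N$. Hence $|h(\zeta_0)|^2\le N\int_{[0,1]^d}|h|^2$ for all $h$ in the span. By translation,
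$$|h(\zeta)|^2\le N\int_{\zeta+[-1,1]^d}|h|^2\qquad\text{for all }\zeta.$$
For $h(\zeta)=\sum_i\alpha_ie^{\mathrm i\langle\zeta,x_i\rangle}$ with real $\alpha_i$ we have
$$\sum_{i,l}\alpha_i\alpha_le^{-|x_i-x_l|^2}=(4\pi)^{-d/2}\int|h(\zeta)|^2e^{-|\zeta|^2/4}d\zeta .$$
After rescaling the coordinates, these two facts give
$$\Big(\sum_i\alpha_i\cos(\omega\langle x_i,e_1\rangle)\Big)^2\le C(d,M_0)\,N\sum_{i,l}\alpha_i\alpha_l\,\kappa'(x_i-x_l)$$
when $\kappa'$ is a single Gaussian. The inequality is linear in $\kappa'$, so it holds for mixtures. It bounds a linear functional on the span of the $\kappa'(\cdot-x_i)$, and we take $g$ to be its Riesz representer. ∎

**Proof of Theorem 3.1:** *Part 1.* Put $V=V(k_n)$ and $\mu=\sqrt{V/n}$. Then $\mu\to0$, $n\mu\to\infty$ and $\mu/V\to0$. The SVM $f$ minimizes $\mu\|f\|_*^2+\mathcal R_D(f)$. Comparison with $0$ and (4) give $f=b+g$ with $\|g\|_\infty\le\|g\|_\kappa\le\mu^{-1/2}$. Truncating $b$ to $|b|\le1+\mu^{-1/2}$ does not change $\bar f$.

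The class of all such functions $b+g$ has Rademacher complexity $O((n\mu)^{-1/2})$. The map $t\mapsto L(y,\bar t)$ is bounded and 4-Lipschitz. Symmetrization and contraction therefore give $\mathcal R_P(\bar f)-\mathcal R_D(\bar f)\to0$ in probability.

Let $u\in L_2(\mathbb R^d)$ have a compactly supported Fourier transform. By (3), $\|u\|_\kappa^2\le C_u/V$. Hence
$$\mathcal R_D(\bar f)\le\mathcal R_D(f)\le C_u\mu/V+\mathcal R_D(u)\to\mathcal R_P(u).$$
Such functions $u$ are dense in $C(X)$, so their risks come arbitrarily close to $\mathcal R_P^*$.

*Part 2.* We first define a distribution $Q$ and a function $u$. For the regression losses let $x$ be uniform on $X$, and let $y=u(x)=\cos(2\pi\langle x,e_1\rangle)$. For the hinge loss let $u(x)=2\cos(2\pi\langle x,e_1\rangle)$, let $x$ be uniform on $X\cap\{|u|\ge1\}$, and let $y=\operatorname{sign}u(x)$. In each case $\varepsilon_0:=\min_{|b|\le1}\mathcal R_Q(b)>0$.

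Let $P$ give weight $\delta\in(0,1]$ to $Q$ and weight $1-\delta$ to the point $(0,1)$. Then $\mathcal R_P(u)=0$. With probability tending to one, $D$ contains at most $2\delta n$ distinct inputs. On this event, Lemma A.2 provides for every fully connected kernel a function with empirical risk 0 and squared $\|\cdot\|_*$-norm at most $C\delta n$. Consequently $\|f_{D,\lambda}\|_*^2\le C\delta n$ for all $\lambda$ in question.

Write $f_{D,\lambda}=b+g$ as in (4). By (3),
$$\|g\|^2_{L_2(\mathbb R^d)}\le V(k)\|g\|_\kappa^2\le C\delta M.$$
Hence $\mathcal R_Q(\bar f_{D,\lambda})\ge\mathcal R_Q(\bar b)-C\sqrt{\delta M}\ge\varepsilon_0/2$ once $\delta M$ is small enough. This proves the claim with $\varepsilon=\delta\varepsilon_0/2$. For small $M$ we may take $\delta=1$. ∎

Until the end of the proof of Theorem 4.1 we work under the assumptions of Theorem 3.4. Since $a\ge1$, they imply $d\ge3$ and $r\ge n^{-1/2}$. They also imply $\ell\le1$ and $(\ell/r)^{d-2a}\ge n^\eta$. We write $\|\cdot\|$ for the norm of $L_2(P_X)$ and $\|\cdot\|_n$ for its empirical version, and put
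$$\epsilon_n:=(\ln n)^d\big((n\ell^d)^{-1}+nr^d\big).$$
By (8), $1/n\le\epsilon_n\le n^{-\eta'}$ for some $\eta'>0$ and all large $n$.

Split $\kappa=\kappa_0+\kappa_1$ by restricting the expectation in (2) to $Z\le\ell^{-2}$ and to $Z>\ell^{-2}$, respectively. Part 1 of Lemma A.1 gives
$$0\le\kappa_1(t)\le e^{-v_-|t|^2/(2\ell^2)}\,\tilde{\mathbb E}e^{-v_-Z|t|^2/2}\lesssim e^{-v_-|t|^2/(2\ell^2)}(1+|t|/r)^{-2a}.$$
Since $nr^{2a}\ell^{d-2a}=1$, integration yields
$$n\int\kappa_1\lesssim1,\qquad n\int\kappa_1^2\lesssim n\,(r^d+r^{4a}\ell^{d-4a})\ln n\le\epsilon_n.\tag{11}$$

Let $\Gamma(t)=e^{-|t|^2/r_1^2}$ with $r_1^{-2}=v_-B/C_1$, so that $r_1\asymp r$. The event $B/C_1\le Z\le C_1B$ has $\tilde{\mathbb P}$-probability $\gtrsim1$, and for large $n$ it implies $Z>\ell^{-2}$. Comparing Fourier transforms shows that
$$\kappa_1-\Gamma/C\ \text{ is positive definite}.\tag{12}$$
In particular, $\theta:=\kappa_1(0)\asymp1$. Let $G_0$ and $G_1$ be the Gram matrices of $k_0:=(1-p)/p+\kappa_0$ and of $\kappa_1$ at the inputs $x_1,\dots,x_n$.

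**Lemma A.3.** There are an event $\Omega$ of probability at least $1-C/n$ and random variables $\Lambda_i\ge1$, all determined by the inputs, such that
$$\mathbb E\big[\mathbf 1_\Omega\,\Lambda_i\mathbf 1_{\{\Lambda_i>1\}}\,\big|\,x_i\big]\lesssim\epsilon_n\tag{13}$$
and such that the following hold on $\Omega$.

1. $G_1\succeq C^{-1}\operatorname{diag}(1/\Lambda_i)$.
2. The eigenvalues $\mu_i$ of $G_0$ satisfy $\sum_i\min\{1,\mu_i\}\lesssim n\epsilon_n$.
3. All $f\in H$ satisfy $\|f\|^2\lesssim\|f\|_n^2+\|f\|_*^2/n$.

**Proof of Lemma A.3:** The event $\Omega$ is the intersection of the high probability events named below.

*Part 1.* Join $i$ and $j$ if $|x_i-x_j|\le R:=r_1\ln n$. Let $\mathcal C(i)$ be the connected component of $i$, and put
$$\Lambda_i:=\prod_{j\in\mathcal C(i)\setminus\{i\}}\big(1+r_1/|x_i-x_j|\big)^2.$$
Fix an integer $J>2/\eta$. A component with more than $J$ elements exists with probability at most $n(CnR^d)^J\lesssim1/n$. Two inputs at distance less than $1/n$ exist with probability at most $Cn^{2-d}\le C/n$. On $\Omega$ we exclude both.

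All points of $\mathcal C(i)$ then lie within distance $JR$ of $x_i$. Summing over the possible components, we bound the left side of (13) by
$$\sum_{l=1}^{J}\Big(nK\int_{|t|\le JR}(1+r_1/|t|)^2\,dt\Big)^l\lesssim nR^d\lesssim\epsilon_n.$$
Here the integral converges because $d\ge3$.

Now consider
$$h_i(x)=\Gamma(x-x_i)\prod_{j\in\mathcal C(i)\setminus\{i\}}\Big(1-\frac{\langle x-x_i,x_j-x_i\rangle}{|x_j-x_i|^2}\Big).$$
This function equals 1 at $x_i$ and vanishes at the other points of $\mathcal C(i)$. In the variable $z=(x-x_i)/r_1$ it is $e^{-|z|^2}$ times a polynomial of degree less than $J$ with coefficients $\lesssim\Lambda_i^{1/2}$. Each monomial times $e^{-|z|^2}$ lies in the Gaussian RKHS [2, Section 4.4], so $\|h_i\|_\Gamma^2\lesssim\Lambda_i$. By the Cauchy–Schwarz inequality, every $\alpha\in\mathbb R^n$ satisfies
$$\alpha_i^2/\Lambda_i\lesssim\sum_{j,l\in\mathcal C(i)}\alpha_j\alpha_l\Gamma(x_j-x_l).$$
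Summing over $i$ counts each component at most $J$ times. So the block diagonal part of the Gram matrix of $\Gamma$ dominates $C^{-1}\operatorname{diag}(1/\Lambda_i)$. The remaining part has norm at most $ne^{-(\ln n)^2}$, which is negligible since $\Lambda_i\le n^C$. Part 1 now follows from (12).

*Part 2.* Let $N=\lceil\ln n\rceil$ and divide $X$ into $\lceil1/\ell\rceil^d$ equal cubes. Let $\Pi$ be the space of functions that, on each cube, are polynomials of degree less than $N$ in each variable. Then $\dim\Pi\lesssim n\epsilon_n$.

The measure $(2\pi)^{-d}\hat\kappa_0\,d\zeta$ is a mixture, of total mass at most 1, of centered normal laws with covariance at most $2v_+\ell^{-2}I$. So the directional derivatives of order $N$ of a function $g_0\in H_{\kappa_0}$ are bounded by $(4v_+\ell^{-2})^{N/2}\sqrt{N!}\,\|g_0\|_{\kappa_0}$. For large $n$, its piecewise Taylor polynomial $\varphi\in\Pi$ thus satisfies
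$$\sup_X|g_0-\varphi|\le C^N(N!)^{-1/2}\|g_0\|_{\kappa_0}\le\|g_0\|_{\kappa_0}/n.\tag{14}$$
Since $\Pi$ contains the constants, the evaluation map $H_{k_0}\to\mathbb R^n$ is within $n^{-1/2}$ of an operator of rank at most $\dim\Pi$. Hence all but $\dim\Pi$ eigenvalues of $G_0$ are at most $1/n$.

*Part 3.* We use the following form of the matrix Chernoff bound [18, Theorem 1.1]. If $\|\varphi\|_\infty^2\le U\|\varphi\|^2$ on $\Pi$, then $\|\varphi\|^2\le2\|\varphi\|_n^2$ holds for all $\varphi\in\Pi$ with probability at least $1-(\dim\Pi)e^{-n/(8U)}$. Expansion in Legendre polynomials gives $U\le K(2/\ell)^dN^{2d}$. Since $n\ell^d$ grows polynomially, the exceptional probability is $O(1/n)$.

Next we show that the largest eigenvalue of $G_1$ is bounded. Let $\tau=\eta'\ln n$. For $x\in[0,1]$ we have $e^{\tau x}-1\le\tau x+e^\tau x^2$. Together with (11) this gives
$$\mathbb E\exp\Big(\tau\sum_{j\ne i}\kappa_1(x_i-x_j)\Big)\le\exp\Big(nK\int(e^{\tau\kappa_1}-1)\Big)\le e^{C\tau+C}.$$
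By Markov's inequality and a union bound, all row sums of $G_1$ are bounded by a constant with probability at least $1-C/n$. The entries are nonnegative, so the same bound holds for the largest eigenvalue. This and (11) show that
$$\|g_1\|_n^2+\|g_1\|^2\lesssim\|g_1\|^2_{\kappa_1}/n,\qquad g_1\in H_{\kappa_1}.\tag{15}$$

Finally, write $f=b+g_0+g_1$ with $\|g_0\|_{\kappa_0}^2+\|g_1\|_{\kappa_1}^2\le\|f\|_*^2$. By (14) and (15), $f$ differs from an element of $\Pi$ by at most $C\|f\|_*/\sqrt n$ in both $\|\cdot\|$ and $\|\cdot\|_n$. Part 3 follows. ∎

**Proof of Theorem 3.4:** Clipping does not increase the excess risk, and it bounds it by 4. So the complement of $\Omega$ contributes $O(1/n)$, and it suffices to bound $\mathbb E\mathbf 1_\Omega\|f_{D,0}-f^*\|^2$.

Let $\mathcal Iz$ be the minimum norm interpolant of $z\in\mathbb R^n$. For a function $g$, let $\mathcal Ig$ be the interpolant of its values at the inputs. We have $\|\mathcal Iz\|_*^2=z^\top(G_0+G_1)^{-1}z\le z^\top G_1^{-1}z$. By part 3 of Lemma A.3, on $\Omega$,
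$$\|\mathcal Iz\|^2\lesssim n^{-1}z^\top(I+G_1^{-1})z.\tag{16}$$
With $\xi_i=y_i-f^*(x_i)$ we have $f_{D,0}=\mathcal If^*+\mathcal I\xi$.

*The signal.* Fix $g\in H$ and write
$$\mathcal If^*-f^*=(\mathcal Ig-g)+\mathcal I(f^*-g)-(f^*-g).$$
The first term vanishes at the inputs, and its $\|\cdot\|_*$-norm is at most $\|g\|_*$. Hence $\|\mathcal Ig-g\|^2\lesssim\|g\|_*^2/n$ on $\Omega$. For the second term, (16), part 1 of Lemma A.3 and (13) give
$$\mathbb E\mathbf 1_\Omega\|\mathcal I(f^*-g)\|^2\lesssim\frac1n\sum_i\mathbb E\mathbf 1_\Omega\Lambda_i\,(f^*-g)^2(x_i)\lesssim\|f^*-g\|^2.$$
Taking the infimum over $g$ yields $\mathbb E\mathbf 1_\Omega\|\mathcal If^*-f^*\|^2\lesssim A(p/n)$.

*The noise.* Put $\alpha=(G_0+\theta I)^{-1}\xi$ and $E=G_1-\theta I$. Then $(G_0+G_1)\alpha=\xi+E\alpha$, and therefore
$$\mathcal I\xi=f_0+f_1-\mathcal I(E\alpha),\qquad f_0=\sum_i\alpha_ik_0(\cdot-x_i),\quad f_1=\sum_i\alpha_i\kappa_1(\cdot-x_i).$$
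Let $\mathbb E'$ denote expectation given the inputs, which we assume to lie in $\Omega$. Then $\mathbb E'\xi\xi^\top\preceq I$ and $\mathbb E'\alpha\alpha^\top\preceq\theta^{-2}I$.

We have $\|f_0\|_n^2=\alpha^\top G_0^2\alpha/n$ and $\|f_0\|_*^2\le\alpha^\top G_0\alpha$. So parts 2 and 3 of Lemma A.3 give
$$\mathbb E'\|f_0\|^2\lesssim n^{-1}\operatorname{tr}\big[(G_0^2+G_0)(G_0+\theta I)^{-2}\big]\lesssim\epsilon_n.$$
By (11),
$$\mathbb E'\|f_1\|^2\le\theta^{-2}\sum_i\|\kappa_1(\cdot-x_i)\|^2\lesssim\epsilon_n.$$
For the last term let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $G_1$. By (16),
$$\mathbb E'\|\mathcal I(E\alpha)\|^2\lesssim\frac1n\sum_i(\mu_i-\theta)^2(1+1/\mu_i).$$
Order the $\Lambda_i$ as $\Lambda_{(1)}\ge\Lambda_{(2)}\ge\dots$. Part 1 of Lemma A.3 and the monotonicity of eigenvalues give $\mu_i\ge1/(C_2\Lambda_{(i)})$ for a constant $C_2\ge1$. If $\mu_i\ge1/C_2$, the $i$-th summand is $\lesssim(\mu_i-\theta)^2$. Otherwise $\Lambda_{(i)}>1$, and the summand is $\lesssim\Lambda_{(i)}$. Hence
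$$\mathbb E'\|\mathcal I(E\alpha)\|^2\lesssim\frac1n\sum_{i\ne j}\kappa_1^2(x_i-x_j)+\frac1n\sum_i\Lambda_i\mathbf 1_{\{\Lambda_i>1\}}.$$
By (11) and (13), the expectation of the right side over $\Omega$ is $\lesssim\epsilon_n$. This proves (6).

*The approximation error.* We use the bounds
$$\hat\kappa(\zeta)\gtrsim r^{2a}(1+|\zeta|)^{2a-d}\quad(|\zeta|\le1/r),\qquad\hat\kappa(\zeta)\lesssim r^{2a}|\zeta|^{2a-d}\quad(\zeta\ne0).\tag{17}$$
The first follows from (2) and part 2 of Lemma A.1 with $z=\max\{1,|\zeta|^2\}$. For the second, the same part gives $\hat\kappa(\zeta)\lesssim\sum_z(z/B)^az^{-d/2}e^{-|\zeta|^2/(4v_+z)}$, where $z$ runs over the powers of 2. This sum has the claimed bound because $2a<d$.

Now let $\hat g=\hat F\mathbf 1_{\{|\zeta|\le1/\ell\}}$. Then $\|f^*-g\|^2\lesssim\int_{|\zeta|>1/\ell}|\hat F|^2$. By (17),
$$\|g\|_*^2/n\lesssim\int_{|\zeta|\le1/\ell}|\hat F(\zeta)|^2\big(\ell(1+|\zeta|)\big)^{d-2a}d\zeta.$$
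Adding the two bounds gives (7). ∎

**Proof of Theorem 4.1:** Since $2s\le d-2a$, (7) gives $A(p/n)\lesssim\ell^{2s}$. The upper bound in (9) then follows from (6). For the two lower bounds let $P_X$ be uniform.

*The term $nr^d$.* Let $y$ be a symmetric sign independent of $x$. Assume that $\Omega$ occurs and that $\mathcal C(i)=\{i\}$. Let $w_i$ be the interpolant of the $i$-th unit vector of $\mathbb R^n$. Part 1 of Lemma A.3 gives $\|w_i\|_*\lesssim1$. Since $\tilde{\mathbb E}Z\le B$,
$$|w_i(x)-1|^2\lesssim1-\kappa(x-x_i)\le v_+|x-x_i|^2/r^2.$$
Thus $w_i\ge1/2$ on a ball of radius $r/C$ around $x_i$. On this ball, flipping $y_i$ changes $f_{D,0}(x)$ by at least 1. So $|\bar f_{D,0}(x)|\ge1/2$ with conditional probability at least $1/2$.

These balls are disjoint, and each meets $X$ in volume $\gtrsim r^d$. By (13), their expected number is at least $n/2$ for large $n$. Hence the expected excess risk is $\gtrsim nr^d$.

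*The term $\ell^{2s}$.* Let $\omega=M_1/\ell$ with a large constant $M_1$. Take the noise-free labels $y=u(x)=t\cos(\omega\langle x,e_1\rangle)$. Multiplying $u$ by a smooth cutoff shows that this distribution lies in $\mathcal P_s$ for some $t\le1/2$ with $t\asymp\omega^{-s}$.

For large $n$ we have $\omega r_1\le1$. Lemma A.2 for $\Gamma$, together with (12) and (4), gives $f_{D,0}=b+g$ with $\|g\|_\kappa^2\le Ct^2n$. Here $C$ does not depend on $M_1$. Let $\Delta$ be the forward difference of order $d$ in direction $e_1$ with step $h=\pi/\omega$. By (17),
$$\|\Delta f_{D,0}\|^2_{L_2(\mathbb R^d)}\lesssim t^2n\sup_\zeta\min\{1,h|\zeta|\}^{2d}\hat\kappa(\zeta)\lesssim t^2(h/\ell)^{d-2a}=t^2(\pi/M_1)^{d-2a}.$$
On the other hand, $\Delta u=(-2)^du$.

For large $M_1$ we have $dh\le1/2$, and $|u|\ge t/2$ on a subset of $X\cap\{\langle x,e_1\rangle\le1/2\}$ of volume at least $1/4$. Moreover, $|\Delta f_{D,0}|\le t/2$ outside a set of volume $1/8$. So $|\Delta(f_{D,0}-u)|\ge2^dt/4$ on a part of this subset of volume at least $1/8$. For each point of that part, $|f_{D,0}-u|\ge t/4$ at one of the $d+1$ nodes of $\Delta$, all of which lie in $X$. The last inequality thus holds on a subset of $X$ of volume at least $1/(8(d+1))$. It survives clipping because $|u|\le1/2$. Hence the excess risk is $\gtrsim t^2\asymp\ell^{2s}$.

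*The rates.* One more layer multiplies $B$ by at most $c+1$. We can therefore choose the depth such that $\ell\asymp n^{-\nu/(2s+\nu d)}$. By (8), condition (5) then holds for some $\eta>0$, and (9) gives the stated rate. If $d<4a$, the left side of (9) equals $\ell^{2s}+(n\ell^d)^{-\nu}$. For every $\ell$ this is at least $n^{-2s\nu/(2s+\nu d)}$. ∎

It remains to treat kernels that are too shallow. If interpolation were consistent, the Lagrange functions of several independent samples would span a space of larger dimension than the smoothness of the kernel allows.

**Lemma A.4.** Let $d\ge1$, and let $k_n$ have gain $c\ge1$ and $r=n^{-\beta+o(1)}$ with $0<\beta<1/d$. Let $x$ be uniform on $X$ and let $y$ be an independent symmetric sign. Then $\liminf_n\mathbb E\,\mathcal E(\bar f_{D,0})>0$.

**Proof of Lemma A.4:** Let $w_i$ be the minimum norm interpolant of the $i$-th unit vector. Put
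$$N=\lceil(4n)^{1/d}\rceil,\qquad \omega=2\pi\sqrt d\,N+1,\qquad \sigma=\min_{|\zeta|\le\omega}\hat\kappa(\zeta).$$

*Step 1: with probability at least $1/2$ we have $\|w_1\|_*^2\le C_3/\sigma$.* Consider the trigonometric polynomials with frequencies in $2\pi\{0,\dots,N-1\}^d$ that vanish at $x_2,\dots,x_n$. Let $\chi$ be the sum of the squared moduli of an orthonormal basis of this space in $L_2(X)$. Then $\chi\le N^d$ and $\int_X\chi\ge N^d-n\ge\frac34N^d$. So $\chi(x_1)\ge N^d/2$ with probability at least $1/2$.

In that case the space contains a function $h$ with $h(x_1)=1$ and $\|h\|_{L_2(X)}^2\le2N^{-d}$, and hence $\|h\|_\infty\le\sqrt2$. Fix a real $\varphi\in L_2(\mathbb R^d)$ with $\varphi(0)=1$ and spectrum in the unit ball. The function $\varphi(\cdot-x_1)\operatorname{Re}h$ interpolates the first unit vector. Its $L_2(\mathbb R^d)$-norm is bounded and its spectrum lies in $\{|\zeta|\le\omega\}$. This proves the claim.

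*Step 2: there is a space of dimension at most $C_4n$ that approximates every $f\in H$ uniformly on $X$ with error at most $n^{-2}\sqrt\sigma\,\|f\|_*$.* Let $T=\lceil r\omega\rceil=n^{1/d-\beta+o(1)}$. Consider the event that the ancestor of the branching process has exactly $T$ children, each with $\asymp B$ descendants in generation $m-1$. By parts 2 and 3 of Lemma A.1 at depth $m-1$, its probability is at least
$$e^{-c}\,(CB)^{-T}/T!\ge e^{-CT\ln n}.$$
On this event $Z\asymp TB$ and $\omega^2/Z\asymp T$. By (2),
$$\sigma\gtrsim\tilde{\mathbb E}\big[Z^{-d/2}e^{-\omega^2/(4v_-Z)}\big]\ge e^{-CT\ln n}.\tag{18}$$

Define $M_2\ge1$ by $M_2^2/(8v_+)=1/(4v_-)+1$, and let $z_0=TB(\ln n)^2$. The normal tail bound and the first inequality in (18) give
$$\int_{|\zeta|>M_2\omega}\hat\kappa\lesssim\tilde{\mathbb E}e^{-M_2^2\omega^2/(8v_+Z)}\lesssim z_0^{d/2}e^{-\omega^2/z_0}\,\sigma+\tilde{\mathbb P}(Z>z_0).$$
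Here $\omega^2/z_0\gtrsim T/(\ln n)^2$ grows polynomially in $n$. Moreover, $\tilde{\mathbb P}(Z>z_0)\le2Be^{-T(\ln n)^2/(4c)}$. In view of (18), the integral is $o(n^{-4}\sigma)$.

Write $f=b+g$ as in (4), and split $g=g'+g''$ into the frequencies with $|\zeta|\le M_2\omega$ and the rest. The Cauchy–Schwarz inequality gives $\|g''\|_\infty=o(n^{-2}\sqrt\sigma)\|f\|_*$. It also bounds the directional derivatives of $g'$ of order $l$ by $(M_2\omega)^l\|f\|_*$. For $l=\lceil e^2\sqrt d\,M_2\omega\rceil$, the Taylor polynomial of $g'$ of degree less than $l$ therefore has error at most $e^{-l}\|f\|_*$ on $X$. Since $\beta>0$, we have $T\ln n=o(\omega)$, so $e^{-l}=o(n^{-2}\sqrt\sigma)$ by (18). The polynomials of degree less than $l$ form a space of dimension at most $l^d\le C_4n$, which proves the claim.

*Step 3.* Suppose that $\mathbb E\,\mathcal E(\bar f_{D,0})\to0$ along a subsequence, and put $v(x)=\sum_iw_i^2(x)$. By the Paley–Zygmund inequality for Rademacher sums, $f_{D,0}^2(x)\ge v(x)/2$ with conditional probability at least $1/12$. Hence $v(x)\to0$ in probability for an independent uniform point $x$.

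Fix an integer $M>12C_4$ and draw $M$ independent samples of size $n$. Each of the $Mn$ points has a function $w_i$, formed within its own sample. Call a point *good* if $\|w_i\|_*^2\le C_3/\sigma$ and if the functions $v$ of the other $M-1$ samples sum to at most 1 at this point. Each point is good with probability at least $1/2-o(1)$. For large $n$ in the subsequence, some realization therefore has $n'\ge Mn/3$ good points.

The matrix $W=(w_j(x_i))$, indexed by the good points, has unit diagonal, and its rows have squared norm at most 2. By Step 2, its entries are within $O(n^{-2})$ of those of a matrix $W'$ of rank at most $C_4n$. Thus
$$(1-o(1))\,n'^2\le(\operatorname{tr}W')^2\le\operatorname{rank}(W')\,\|W'\|_{\mathrm{HS}}^2\le3C_4n\,n'.$$
For large $n$ this gives $n'\le4C_4n$, which contradicts $n'\ge Mn/3$. ∎
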